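# Error Quantiles of Randomized Quasi Monte Carlo Methods under Corrupted Evaluations

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We compute an integral $\mu(F)$ over $[0,1]^d$ from $B$ evaluations of $F$, when up to $k$ of them, at unknown positions, have been replaced by arbitrary numbers. For integrands with bounded mixed derivatives of order $r$, we prove that the smallest achievable error quantile at a fixed confidence level is of order $B^{-r-1/2}+(k/B)^{r+1}$. This holds in every dimension, with no logarithmic factor. For $r=1$, about $B^{1/4}$ outliers are therefore free, whereas every robust aggregation of the means of scrambled Sobol' nets has a worst-case error of order at least $(k/B)^{3/2}$. The main step is to show that a digital net corrects its own errors: a linear program recovers its uncorrupted mean to the optimal accuracy, with no further evaluation and no knowledge of the norm of $F$. The proof rests on a Nash inequality for digital nets.

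KEYWORDS: Robust statistics; Quasi Monte Carlo methods; Outliers; Minimax rates

MSC2020: 65C05; 62G35; 11K45

## 1 Introduction

**Context.** Consider the integral

$$\mu(F)=\int_{[0,1]^d}F(\mathbf x)\,d\mathbf x .$$

Gobet, Lerasle and Métivier [8] estimate it by splitting a budget of $B=nN$ evaluations into $n$ independent Randomized Quasi Monte Carlo (RQMC) replicates. Each replicate gives an unbiased mean $\bar\mu_N^{(i)}(F)$ with standard deviation $\sigma_N(F)$, and a robust mean estimator aggregates these $n$ numbers. Their guarantees concern heavy tails, and all evaluations are exact.

Robust statistics has a second purpose, which they also recall: protection against outliers. In numerical integration an outlier is a wrong evaluation, produced for instance by a solver that fails silently. Here the two ingredients of Robust RQMC work against each other. Acceleration calls for a few large replicates, and one wrong value ruins a whole replicate. We therefore ask: *how many wrong evaluations can the accelerated convergence of RQMC survive?*

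We use the following model.

- A method with budget $B$ requests at most $B$ values of $F$. Its nodes may be random and may depend on earlier answers.
- For each realization of its randomness, $\mathrm{err}_k(\hat\mu,F)$ is the supremum of $|\hat\mu-\mu(F)|$ over all sequences of answers of which at most $k$ are wrong. The outliers may thus be chosen with full knowledge of $F$ and of the nodes.
- The error quantile is
$$e_k(\hat\mu,\delta,F):=\inf\{\varepsilon>0:\ \mathbb P(\mathrm{err}_k(\hat\mu,F)>\varepsilon)\le\delta\},\tag{1.1}$$
with outer probability if needed. For $k=0$ this is the criterion of [8].

The integrands are the smooth ones of [8, Theorem 4.2 and Section 5]. For an integer $r\ge1$, we assume that $\partial^{\mathbf a}F$ is continuous for all $\mathbf a\in\{0,\dots,r\}^d$, and we set

$$\|F\|_{\rm mix}=\max_{\mathbf a\in\{0,\dots,r\}^d}\|\partial^{\mathbf a}F\|_\infty,\qquad \mathcal F^r=\{F:\|F\|_{\rm mix}\le1\}.$$

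**Earlier work.** For exact evaluations, the optimal rate on $\mathcal F^r$ is $B^{-r-1/2}$. The randomized Frolov rule of Krieg and Novak [10] attains it, as shown by Ullrich [22]. Scrambled nets [16, 18] and their higher order versions [5] attain it up to logarithms. The dependence on $\delta$ is studied in [8, 11, 12], and medians of randomized nets in [19, 23]. The protection against $k$ outliers that follows from these works is a median of about $k$ replicates. Its error bound on $\mathcal F^r$ is at best of order $(k/B)^{r+1/2}$.

Corrupted values have been studied in function approximation [1, 20] and in Lipschitz regression [24]. These works bound the error of the recovered function, and do not address the additional factor $B^{-1/2}$ that randomization gains in integration. The removal of sparse errors by $\ell_1$ minimization is classical: see Logan's phenomenon in [7], as well as [3, 15]. Closest to our argument are Hohage and Werner [9], who combine a penalized $L^1$ fit with an interpolation inequality to treat impulsive noise in inverse problems. We use this principle. What has to be supplied is an interpolation inequality that holds on the nodes of a net, for mixed smoothness, without logarithmic loss.

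**Our contributions.** We prove that for fixed $\delta\le1/4$ and all $0\le k\le B$,

$$\inf_{\hat\mu}\ \sup_{F\in\mathcal F^r}e_k(\hat\mu,\delta,F)\asymp B^{-r-1/2}+\Big(\frac kB\Big)^{r+1}\tag{1.2}$$

(Theorem 5.2). The optimal rate thus survives exactly when $k=\mathcal O(B^{1/(2r+2)})$. To our knowledge, this problem has not been considered before.

We also show that the second term is achieved on the nodes already used in RQMC. Any scrambled digital net can be repaired after the evaluations have been made (Theorems 4.1 and 5.1). The repair has a deterministic guarantee, so every quantile bound for the uncorrupted net carries over. In contrast, no aggregation of unrepaired Sobol' replicates achieves Eq. (1.2) for $r=1$ (Proposition 2.1).

**Outline.** Section 2 gives the lower bounds. Section 3 presents digital nets and states the Nash inequality. Section 4 defines the repair, and Section 5 derives the error bounds. The two longer proofs are in Appendices A and B.

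The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $r$ and the parameters $b,t,\gamma$ introduced below.

## 2 Is a robust aggregation of replicates enough to absorb corrupted evaluations?

**What the median gives.** The following is the usual argument for median-of-means, see [4].

**Lemma 2.1.** *Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, and let $n\ge8\log(1/\delta)$. With probability at least $1-\delta$, for all $\eta\ge0$ and all $X'\in\mathbb R^n$ such that $|X_i'-X_i|>\eta$ for at most $n/8$ indices,*
$$|\mathrm{median}(X')-\mu|\le\sqrt8\,\sigma+\eta .$$

*Proof.* Each event $|X_i-\mu|>\sqrt8\sigma$ has probability at most $1/8$. By Hoeffding's inequality, fewer than $3n/8$ of them occur with probability at least $1-e^{-n/8}$. More than half of the $X_i'$ then lie within $\sqrt8\sigma+\eta$ of $\mu$. $\square$

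If moreover $n\ge8k$, the median of the replicates satisfies $e_k\le\sqrt8\,\sigma_N(F)$. For scrambled nets, $r=1$ and fixed $\delta$, this gives $(k/B)^{3/2}$ up to a logarithm. No other aggregation improves the exponent.

**Proposition 2.1.** *Take $n$ independent nested uniform scramblings of an $N$-point net whose first coordinates form a $(0,m,1)$-net, as for Sobol' or Faure points. Let $\hat\mu$ be any measurable function of the $n$ replicate means. For $1\le k\le B=nN$ and $\delta\le1/4$,*
$$\sup_{F\in\mathcal F^1}e_k(\hat\mu,\delta,F)\ge\tfrac1{28}(k/B)^{3/2}.$$

*Proof.* For $|\theta|\le1/2$, the function $F_\theta(\mathbf x)=x_1-\frac12+\theta$ lies in $\mathcal F^1$ and has integral $\theta$. One wrong evaluation can give a replicate mean any value. If $n<k$, all means can be set to zero, and the quantile is at least $1/2$ for one of $F_{\pm1/2}$.

Let $n\ge k$. A replicate mean of $F_\theta$ has the law of $\theta+N^{-2}\sum_{i\le N}(U_i-\frac12)$, with independent uniform $U_i$. Its standard deviation is $\sigma=N^{-3/2}/\sqrt{12}$. Its density is log-concave, hence unimodal and bounded by $1/\sigma$ [13, Lemma 5.5]. The laws for $F_0$ and $F_\theta$ are therefore within $|\theta|/\sigma$ in total variation.

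Take $\theta=\sigma k/(4n)$ and couple the two samples of $n$ means so that at most $k/4$ of them differ on average. With probability at least $3/4$, at most $k$ differ. The exact means of $F_\theta$ are then admissible corrupted means of $F_0$, and the output on them is at distance at least $\theta/2$ from $0$ or from $\theta$. Hence, for one of the two functions, $\mathrm{err}_k\ge\theta/2$ with probability at least $3/8$. Finally,
$$\frac\theta2=\frac{k\sqrt n}{8\sqrt{12}\,B^{3/2}}\ge\frac1{28}\Big(\frac kB\Big)^{3/2}.\qquad\square$$

**What no method can avoid.** The outliers can hide a bump, as in the regression setting of [24].

**Proposition 2.2.** *For every method with budget $B$, all $0\le k\le B$ and $\delta\le1/4$,*
$$\sup_{F\in\mathcal F^r}e_k(\hat\mu,\delta,F)\ge c\big(B^{-r-1/2}+(k/B)^{r+1}\big).$$

*Proof.* Fix a nonzero smooth $\phi\ge0$, compactly supported in $(0,1)$, whose derivatives of orders $0,\dots,r$ are bounded by $1$. For an integer $M$, put $F_i(\mathbf x)=M^{-r}\phi(Mx_1-i)$, $0\le i<M$. These bumps have disjoint supports and a common integral $I=cM^{-r-1}$. All their signed sums lie in $\mathcal F^r$.

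For such a family with $M=5B+6$ and $B\ge17$, [12, Lemma 2.1] bounds the worst-case quantile without outliers from below by $I\min\{\sqrt{B\log_4(1/(3\delta))},B\}$. This gives the first term. Smaller budgets follow by monotonicity.

For the second term, let $k\ge1$ and $M=\lceil4B/k\rceil$. Run the method with all answers equal to zero. For some $i$, the support of $F_i$ receives at most $k/4$ nodes on average, hence at most $k$ nodes with probability at least $3/4$. On this event the zero answers are admissible for both $F_i$ and $-F_i$. For one of these functions, $\mathrm{err}_k\ge I$ with probability at least $3/8$. $\square$

For $r=1$, the two propositions leave a gap between $(k/B)^{3/2}$ and $(k/B)^2$. We close it by working with the individual evaluations, before they are averaged.

## 3 Theory of digital nets

### 3.1 Digital nets and their scrambling

Let $b$ be prime, $s=rd$, $m\ge\max(t,1)$, $N=b^m$ and $V=\mathbb F_b^m$. We view a point of $[0,1]^s$ as an array of digits $\omega\in\Omega=(\mathbb F_b^{\mathbb N})^s$.

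A *shape* is a vector $j\in\mathbb N_0^s$. We write $|j|$ for its $\ell_1$ norm, and $\le,\vee,\wedge$ are taken coordinatewise. The array $\omega|_j$ keeps the first $j_i$ digits of row $i$ and sets the others to zero.

**Definition 3.1** (see [6]). *A digital $(t,m,s)$-net is a linear map $z\mapsto\xi_z$ from $V$ to $\Omega$ such that the subgroups $K_j=\{z\in V:\xi_z|_j=0\}$ satisfy*
$$\#K_j=b^{m-|j|}\quad\text{whenever }|j|\le m-t.\tag{3.1}$$

Sobol' points give such nets for $b=2$ and all $m\ge t$, with $t$ depending only on $s$. The definition implies

$$K_j\cap K_{j'}=K_{j\vee j'},\qquad \#K_j\le b^t\quad\text{if }|j|\ge m-t.\tag{3.2}$$

Nested uniform scrambling [16] applies to each digit a random permutation that depends on the row and on the preceding digits. It produces uniformly distributed arrays $\omega_z$, and for every realization

$$\omega_z|_j=\omega_{z'}|_j\iff z-z'\in K_j.\tag{3.3}$$

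The nodes are $\mathbf R_z=\Phi(\omega_z)\in[0,1]^d$, where $\Phi$ is Dick's digit interlacing [5]:

$$\Phi(\omega)_l=\sum_{i=1}^r\sum_{a\ge1}\omega_{(l-1)r+i,\,a}\;b^{-r(a-1)-i},\qquad l=1,\dots,d .$$

The RQMC mean is $\bar\mu_N(F)=N^{-1}\sum_zF(\mathbf R_z)$. For $r=1$ these are ordinary scrambled nets, as in [8, Theorem 5.1].

On $\mathbb R^V$ we use the norms $\|\cdot\|_p$ and the inner product of the uniform *probability* measure.

### 3.2 Smooth integrands seen on a net

**Definition 3.2.** *For $v\in\mathbb R^V$, let $[v]$ be the least $A\ge0$ for which*
$$v=\sum_{|j|\le m-t}v_j+v_*,\tag{3.4}$$
*where each $v_j$ is constant on the cosets of $K_j$, and*
$$\|v_j\|_\infty\le Ab^{-r|j|}\quad(j\ne0),\qquad\|v_*\|_\infty\le Am^{s-1}N^{-r}.$$

This is a seminorm that vanishes on constants. It does not depend on the scrambling.

**Lemma 3.1.** *Let the arrays $\omega_z$ satisfy Eq. (3.3). Then the vector $(F(\mathbf R_z))_z$ has seminorm at most $C\|F\|_{\rm mix}$. The same holds for $(F(\Phi(\omega_z|_J)))_z$ whenever $|J|\le m-t$.*

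*Proof.* Put $G=F\circ\Phi$ and
$$\Delta_jG(\omega)=\sum_{u\subseteq\operatorname{supp}j}(-1)^{\#u}\,G(\omega|_{j-\mathbf 1_u}).$$
This is a mixed finite difference of $F$, with one increment for each $i\in\operatorname{supp}j$. That increment is at most $b^{-r(j_i-1)}$, and each variable of $F$ receives at most $r$ increments. Hence
$$\|\Delta_jG\|_\infty\le b^{rs}\|F\|_{\rm mix}\,b^{-r|j|}.\tag{3.5}$$
By telescoping, $G(\omega|_J)=\sum_{j\le J}\Delta_jG(\omega)$, and by continuity $G=\sum_j\Delta_jG$. By Eq. (3.3), $z\mapsto\Delta_jG(\omega_z)$ is constant on the cosets of $K_j$. Take these vectors as the $v_j$. The terms with $|j|>m-t$ sum to at most $C\|F\|_{\rm mix}m^{s-1}N^{-r}$, and they form $v_*$. $\square$

The same expansion gives the variance rate of [5, 18] in the uniform form that we need:

$$\sigma_N(F)\le C\|F\|_{\rm mix}\,N^{-r-1/2}\,m^{(s-1)/2}.\tag{3.6}$$

Indeed, the orthogonal Haar component of $G$ of shape $j$ involves only the $\Delta_{j'}G$ with $j'\ge j$. Its $L^2$ norm is thus at most $C\|F\|_{\rm mix}b^{-r|j|}$. The net integrates the components with $|j|\le m-t$ exactly. On the sum of the others, its variance is at most $b^t(\frac{b+1}{b-1})^s$ times the Monte Carlo variance [17].

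### 3.3 A Nash inequality

The next result says that a vector of moderate seminorm cannot concentrate on a few nodes unless it is small. It has the form of Nash's inequality [14], and its exponents are those of dimension one. It is proved in Appendix A.

**Theorem 3.1.** *Let $\gamma\in(0,1)$. There is $C_0=C_0(b,t,d,r,\gamma)$ such that, for every digital $(t,m,s)$-net, every $\beta\in[N^{\gamma-1},1]$ and every $g\in\mathbb R^V$,*
$$\|g\|_2\le C_0\,\beta^{-1/2}\big(\|g\|_1+\beta^{r+1}[g]\big).\tag{3.7}$$

There are two difficulties. First, each level $|j|$ contains about $|j|^{s-1}$ shapes, and summing over them normally costs a power of the logarithm. Second, Haar functions of different shapes need not stay orthogonal on the net. For rank-1 lattices, the analogous aliasing halves the rate at which $F$ can be recovered [2]. We never recover $F$ between the nodes of the net, and we show that aliasing is harmless for Eq. (3.7).

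## 4 Repair of a corrupted net

Let $y\in\mathbb R^V$ be the vector of values returned at the nodes.

**Definition 4.1.** *For $\beta>0$, the repaired vector $\hat v$ is a minimizer, say the one of least Euclidean norm, of*
$$v\mapsto\|y-v\|_1+\tfrac12\beta^{r+1}[v].\tag{4.1}$$
*The repaired mean is $\tilde\mu_N=N^{-1}\sum_z\hat v_z$.*

Minimizing Eq. (4.1) is a linear program with $\mathcal O(Nm^{s-1})$ variables. The repaired mean is homogeneous in $y$, and it uses neither $\|F\|_{\rm mix}$ nor $\sigma_N(F)$. A zero penalty would give the empirical mean of the $N$ values, and an infinite one their median.

**Theorem 4.1.** *Let $c_0=1/(16C_0^2)$ and $\beta\in[N^{\gamma-1},1]$. For all $f,y\in\mathbb R^V$ and all $S\subseteq V$ with $\#S\le c_0\beta N$,*
$$\|\hat v-f\|_1\le2\beta^{r+1}[f]+4\|(y-f)\mathbb 1_{S^c}\|_1 .\tag{4.2}$$

The last term vanishes when all wrong values lie in $S$. In general it accounts for small errors, such as rounding, in the other evaluations.

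*Proof.* Put $g=\hat v-f$, $o=y-f$ and $\lambda=\beta^{r+1}/2$. The difference $|o-g|-|o|$ is at least $-|g|$ on $S$, and at least $|g|-2|o|$ outside $S$. Comparing the values of Eq. (4.1) at $\hat v$ and at $f$ gives
$$\|g\|_1-2\|g\mathbb 1_S\|_1\le\lambda\big([f]-[\hat v]\big)+2\|o\mathbb 1_{S^c}\|_1 .$$
By the Cauchy–Schwarz inequality and Theorem 3.1,
$$2\|g\mathbb 1_S\|_1\le2\sqrt{c_0\beta}\,\|g\|_2\le\tfrac12\|g\|_1+\lambda\big([f]+[\hat v]\big).$$
Adding the two inequalities yields $\frac12\|g\|_1\le2\lambda[f]+2\|o\mathbb 1_{S^c}\|_1$. $\square$

## 5 Error bounds under corrupted evaluations

We first insert the repair between the evaluation step and the aggregation step of [8].

**Theorem 5.1.** *Take $n$ independent scramblings of a digital $(t,m,rd)$-net, so that $B=nN$. Let $\beta\in[N^{\gamma-1},1]$, and let $\tilde\mu_N^{(1)},\dots,\tilde\mu_N^{(n)}$ be the repaired means.*

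*(i) If $k\le c_0\beta N$, then for every realization, every corruption of at most $k$ values and every $i$,*
$$|\tilde\mu_N^{(i)}-\bar\mu_N^{(i)}(F)|\le C\|F\|_{\rm mix}\,\beta^{r+1}.\tag{5.1}$$

*(ii) If $k\le c_0\beta B/8$ and $n\ge8\log(1/\delta)$, the median $\hat\mu$ of the repaired means satisfies*
$$e_k(\hat\mu,\delta,F)\le\sqrt8\,\sigma_N(F)+C\|F\|_{\rm mix}\,\beta^{r+1}.\tag{5.2}$$

*Proof.* For (i), apply Theorem 4.1 and Lemma 3.1, with $f$ the exact values and $S$ the positions of the wrong ones. For (ii), at most $n/8$ replicates contain more than $c_0\beta N$ wrong values. The others satisfy Eq. (5.1), and Lemma 2.1 concludes. $\square$

Take $\gamma=1/(2r+2)$, so that $N^{(\gamma-1)(r+1)}=N^{-r-1/2}$. For $\delta\le1/4$ and $k\le c_0B/8$, choose $n=\lceil8\log(1/\delta)\rceil$ and $\beta=\max\{N^{\gamma-1},8k/(c_0B)\}$. Eqs. (3.6) and (5.2) then give

$$e_k(\hat\mu,\delta,F)\le C\|F\|_{\rm mix}\left\{\Big(\frac{\log(1/\delta)}B\Big)^{r+1/2}(\log B)^{(rd-1)/2}+\Big(\frac kB\Big)^{r+1}\right\}.\tag{5.3}$$

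The factor involving $\log B$ is already present without outliers. In Appendix B we remove it, by using repaired nets to screen the values of a randomized Frolov rule. Together with Proposition 2.2, this determines the optimal order.

**Theorem 5.2.** *For all $d,r\ge1$ there are $c,C>0$ such that, for all $B\ge1$, $0\le k\le B$ and $\delta\le1/4$,*
$$c\left\{B^{-r-1/2}+\Big(\frac kB\Big)^{r+1}\right\}\le\inf_{\hat\mu}\sup_{F\in\mathcal F^r}e_k(\hat\mu,\delta,F)\le C\left\{\frac{B^{-r-1/2}}{\sqrt\delta}+\Big(\frac kB\Big)^{r+1}\right\}.$$
*The infimum is over all methods with budget $B$. The upper bound is achieved with nodes that do not depend on the answers.*

We add some comments on these two theorems.

- **Number of replicates.** In Eq. (5.3), $n$ is dictated by $\delta$ alone, as in [8], and does not grow with $k$. Table 5.1 shows the gain.

- **Other aggregations.** Suppose an aggregation is nondecreasing in each argument and commutes with translations. Under (i), its output moves by at most the right-hand side of Eq. (5.1). The bounds of [8] for median-of-means, and for the Huber and Catoni estimators with fixed tuning, therefore persist with this additive term. Statement (i) uses only Eq. (3.3), so it also covers unscrambled nets and linear matrix scrambling.

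- **Rough integrands.** Take $\beta^{r+1}=N^{-r-1/2}$ and $k\le c_0\beta N$. If $F$ is merely bounded, choose $v_*=f$ in Eq. (3.4). Theorem 4.1 then bounds $|\tilde\mu_N-\bar\mu_N(F)|$ by $2\|F\|_\infty m^{1-s}N^{-1/2}$. A wrong smoothness assumption thus never brings a bounded integrand below the Monte Carlo rate.

- **The gain does not follow from the variance rate.** If the derivatives are bounded only in $L^2$, the optimal rate without outliers is still $B^{-r-1/2}$. However, a single bump in Proposition 2.2 may then be multiplied by $c\sqrt M$. The lower bound becomes $(k/B)^{r+1/2}$, and a median of Frolov rules is optimal.

- **The protection is paid in advance.** Let $k\ge1$, and suppose a method with nonadaptive nodes has a bound on $e_k(\hat\mu,1/4,F)$ proportional to $\|F\|_{\rm mix}$. With probability at least $3/4$, it must return $0$ on all corruptions of $F=0$. It then returns $0$ with probability at least $1/2$ on the exact values of a bump chosen as in Proposition 2.2. Its worst-case quantile is at least $c(k/B)^{r+1}$ even when no outlier occurs.

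Table 5.1: Worst-case error quantiles on $\mathcal F^1$ for fixed $\delta$.

| Number of outliers $k$ | $B^{1/4}$ | $B^{1/2}$ | $B^{2/3}$ |
|---|---|---|---|
| Aggregated replicates, lower bound (Proposition 2.1) | $B^{-9/8}$ | $B^{-3/4}$ | $B^{-1/2}$ |
| Optimal order (Theorem 5.2) | $B^{-3/2}$ | $B^{-1}$ | $B^{-2/3}$ |

## 6 Conclusion

The values of a smooth integrand on a digital net are redundant enough for wrong ones to be corrected. Using this redundancy before averaging lowers the cost of $k$ outliers from $(k/B)^{r+1/2}$ to $(k/B)^{r+1}$, and no method does better.

Our results concern orders of convergence. The constant $C_0$ produced by the proof grows very quickly with the dimension, and we report no numerical experiments. We do not claim that the dependence on $\delta$ is optimal. The proof also uses the group structure of the net, and we do not know whether Theorem 3.1 holds for nets that are not digital.

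## A Proof of the Nash inequality

**Averaging operators.** Let $E_j$ denote averaging over the cosets of $K_j$, and put
$$D_j=\sum_{u\subseteq\operatorname{supp}j}(-1)^{\#u}E_{j-\mathbf 1_u}.$$
These operators are self-adjoint convolutions on $V$, so they all commute. For every $p$, $\|E_j\|_{p\to p}\le1$ and $\|D_j\|_{p\to p}\le2^s$.

If $|J|\le m-t$, Eq. (3.1) identifies $V/K_J$ with the product $\prod_i\mathbb F_b^{J_i}$. For $j\le J$, the operator $E_j$ is then a tensor product of conditional expectations, and $D_j$ is a tensor product of martingale differences. Taking $J=j\vee j'$, we get, **whenever $|j\vee j'|\le m-t$,**

$$D_jD_{j'}=\mathbb 1_{j=j'}D_j,\qquad D_jE_{j'}=\mathbb 1_{j\le j'}D_j,\qquad E_j=\sum_{j''\le j}D_{j''}.\tag{A.1}$$

We call $j$ and $j'$ *aliased* if $|j\vee j'|>m-t$. The product $E_jE_{j'}$ averages over $K_j+K_{j'}$, so its norm from $\ell_1$ to $\ell_\infty$ is $N/\#(K_j+K_{j'})$. For $|j|,|j'|\le m-t$, Eqs. (3.1) and (3.2) give

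$$\|E_jE_{j'}\|_{1\to\infty}=b^{|j|+|j'|-m}\,\#K_{j\vee j'}\le\begin{cases}b^{|j|+|j'|+t-m}&\text{if }j,j'\text{ are aliased},\\ b^{|j\wedge j'|}&\text{otherwise.}\end{cases}\tag{A.2}$$

**Framework.** By homogeneity, it suffices to show that

$$\|g\|_1\le\beta\quad\text{and}\quad[g]\le\beta^{-r}\qquad\text{imply}\qquad\|g\|_2\le C\sqrt\beta .$$

For bounded $m$ this follows from $\|g\|_2\le\sqrt N\|g\|_1$. We may therefore assume that
$$h:=\lfloor\gamma m/(s+4)\rfloor\ge\max(t,1).$$
Any fixed power of $m$ is then at most $Cb^{h/6}$. Put
$$\ell=\lfloor\log_b(1/\beta)\rfloor+h,\qquad\Lambda=\{j:|j|\le\ell\}.$$
Since $\beta\ge N^{\gamma-1}$,

$$b^{h-1}\le\beta b^\ell\le b^h,\qquad\ell+(s+1)h\le m-2h\le m-t.\tag{A.3}$$

Let $\mathcal J$ be the set of shapes $J\in(h\mathbb N_0)^s$ with $|J|\le\ell+(s+1)h$. Its cardinality $q$ is at most $(1+m/h)^s$, which is *bounded independently of $m$*. For $|j|\le\ell+h$, let $\bar j\in\mathcal J$ be obtained by rounding each entry of $j$ up to a multiple of $h$.

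We record two estimates. First, let $j\in\Lambda$ be aliased with a shape $J$ such that $|J|\le\ell+(s+1)h$. By Eqs. (A.2) and (A.3),

$$\|E_jE_Jg\|_\infty\le b^{2\ell+(s+1)h+t-m}\beta\le\frac{b^{(s+3)h+t}}{\beta N}\le b^{t-h}.\tag{A.4}$$

Second, decompose $g$ as in Eq. (3.4) with $A=\beta^{-r}$, and put $\rho_L=g-\sum_{|j|\le L}v_j$. For $0\le L\le m-t$ we have $\|\rho_L\|_\infty\le Cm^s(\beta b^L)^{-r}$. Since $r\ge1$,

$$\|\rho_\ell\|_\infty\le Cm^sb^{-h},\qquad\|\rho_{\ell+h}\|_\infty\le Cb^{-h}.\tag{A.5}$$

Finally, set $w_j=D_jg$ for $j\in\Lambda$, and $T=\sum_{j\in\Lambda}D_j$.

**Step 1: bound on each block.** We claim that

$$b^{|j|}\|w_j\|_2^2\le C\qquad(j\in\Lambda).\tag{A.6}$$

Since $\|w_j\|_1\le2^s\beta$, it is enough to prove $\|w_j\|_\infty\le C/(\beta b^{|j|})$. If $\beta b^{|j|}\le1$, this follows from $\|w_j\|_\infty\le2^s\|E_jg\|_\infty\le2^s\beta b^{|j|}$.

Suppose now that $\beta b^{|j|}>1$, so that $j\ne0$. Let $Q_j$ be the product of the operators $I-E_J$ over all $J\in\mathcal J$ aliased with $j$. Then $\|Q_j\|_{\infty\to\infty}\le2^q$. Consider a shape $j'$ with $|j'|\le\ell+h$.

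- If $j'$ is aliased with $j$, so is $\bar{j'}$. Since $E_{\bar{j'}}v_{j'}=v_{j'}$, we get $Q_jv_{j'}=0$.
- If $j'$ is not aliased with $j$ and $j'\not\ge j$, Eq. (A.1) gives $D_jv_{j'}=D_jE_{j'}v_{j'}=0$.

Only the terms with $j'\ge j$ and the remainder $\rho_{\ell+h}$ can contribute to $D_jQ_jg$. By Eq. (A.5),
$$\|D_jQ_jg\|_\infty\le C(\beta b^{|j|})^{-r}+Cb^{-h}.$$

Next, $I-Q_j$ is a signed sum of fewer than $2^q$ products of averaging operators. Each product contains some $E_J$ with $J$ aliased with $j$. Since $D_j=D_jE_j$, Eq. (A.4) gives
$$\|D_j(I-Q_j)g\|_\infty\le Cb^{-h}.$$
The claim follows from these two bounds, because $r\ge1$ and $1<\beta b^{|j|}\le b^h$.

**Step 2: the blocks nearly reproduce $g$.** We claim that

$$\|g-Tg\|_\infty\le C.\tag{A.7}$$

For $J\in\mathcal J$, let $T_J$ be the sum of the $D_j$ with $j\in\Lambda$ and $\bar j=J$. These shapes all lie below $J$. By Eq. (A.1), the $D_j$ in one such sum are mutually orthogonal projections. In particular,

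$$\sum_{j\in\Lambda}\|w_j\|_2^2\le q\|g\|_2^2.\tag{A.8}$$

Put $Q=\prod_{J\in\mathcal J}(I-T_J)$. For $j\in\Lambda$ we have $(I-T_{\bar j})D_j=0$, so $QD_j=0$. By Eq. (A.1), $QE_j=0$ for all $j\in\Lambda$ as well. Hence $Qg=Q\rho_\ell$. Since $\|T_J\|_{\infty\to\infty}\le Cm^s$, Eq. (A.5) gives $\|Qg\|_\infty\le Cm^Cb^{-h}$.

Expanding the product shows that $Q-(I-T)$ is a signed sum of fewer than $2^q$ products of the $T_J$. Each of them contains a factor $T_JT_{J'}$ with $J\ne J'$. Now $T_JT_{J'}g$ is a sum of at most $Cm^{2s}$ terms
$$D_jD_{j'}g=D_jD_{j'}E_jE_{j'}g,\qquad j\ne j'.$$
Such a term vanishes unless $j$ and $j'$ are aliased, and in that case Eq. (A.4) bounds it by $Cb^{-h}$. Altogether $\|g-Tg\|_\infty\le Cm^Cb^{-h}\le C$.

**Step 3: summing the blocks without a logarithm.** We adapt to the net an inequality of Temlyakov for sums of dyadic blocks (see [21]). Put
$$a_j=b^{|j|/4}\|w_j\|_2,\qquad\kappa_{jj'}=b^{-(|j|+|j'|)/2}\|E_jE_{j'}\|_{1\to\infty}.$$
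By Eqs. (A.2) and (A.3), for $j,j'\in\Lambda$,
$$\kappa_{jj'}\le\max\{b^{-|j-j'|/2},b^{-h}\}\le1,\qquad\text{hence}\qquad\sum_{j'\in\Lambda}\kappa_{jj'}^{1/6}\le C.$$
Since $w_j^2$ is constant on the cosets of $K_j$,
$$\langle w_j^2,w_{j'}^2\rangle=\langle E_jE_{j'}w_j^2,w_{j'}^2\rangle\le\kappa_{jj'}\,a_j^2a_{j'}^2 .$$

Take four shapes $j^1,\dots,j^4\in\Lambda$. Hölder's inequality over the six pairs gives
$$\|w_{j^1}w_{j^2}w_{j^3}w_{j^4}\|_1\le\prod_{i<i'}\langle w_{j^i}^2,w_{j^{i'}}^2\rangle^{1/6}\le a_{j^1}a_{j^2}a_{j^3}a_{j^4}\prod_{i<i'}\kappa_{j^ij^{i'}}^{1/6}.$$
Bound $a_{j^1}a_{j^2}a_{j^3}a_{j^4}$ by $\frac14\sum_ia_{j^i}^4$. In the $i$-th term, keep only the three factors $\kappa$ that involve $j^i$. Summing over the four shapes, and then using Eqs. (A.6) and (A.8), we obtain

$$\|Tg\|_4^4\le C\sum_{j\in\Lambda}b^{|j|}\|w_j\|_2^4\le C\sum_{j\in\Lambda}\|w_j\|_2^2\le C\|g\|_2^2.\tag{A.9}$$

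**Step 4: conclusion.** Combine Eqs. (A.7) and (A.9) with $\|g\|_{4/3}\le(\|g\|_1\|g\|_2)^{1/2}$:
$$\|g\|_2^2\le\|g\|_{4/3}\|Tg\|_4+\|g\|_1\|g-Tg\|_\infty\le C\sqrt\beta\,\|g\|_2+C\beta .$$
Hence $\|g\|_2\le C\sqrt\beta$, which proves Theorem 3.1. $\square$

## B Proof of the upper bound in Theorem 5.2

**The randomized Frolov rule.** Let $\psi$ be a smooth increasing bijection of $[0,1]$ whose derivatives of all positive orders vanish at both ends. As in [10], replace $F$ by
$$F(\psi(x_1),\dots,\psi(x_d))\prod_l\psi'(x_l).$$
This preserves the integral and multiplies $\|F\|_{\rm mix}$ by at most $C$. Each value of the new function costs one value of the old one. We may thus assume that $\|F\|_{\rm mix}\le C$, and that $F$ keeps its smoothness when extended by zero to $\mathbb R^d$.

For such functions we use the following result of [22]. For each $N$, a randomly dilated and shifted Frolov lattice gives nodes $X\subset[0,1)^d$ and a weight $0<w\le C/N$ such that

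$$\mathbb E\Big|w\sum_{\mathbf x\in X}F(\mathbf x)-\mu(F)\Big|^2\le CN^{-2r-1}.\tag{B.1}$$

The lattice is admissible: distinct nodes satisfy $\prod_l|x_l-x_l'|\ge c/N$. Cutting a box into pieces of volume less than $c/N$, we deduce that

$$w\,\#(X\cap R)\le C\,\mathrm{vol}(R)\tag{B.2}$$

for every axis-parallel box $R$ of volume at least $1/N$.

**Parameters.** We use a Sobol' net in dimension $s=rd$, with $N=2^m$ points. Set
$$\gamma=\frac1{2r+2},\qquad\beta=\max\Big\{N^{\gamma-1},\frac k{c_0N}\Big\},\qquad h=\Big\lfloor\frac{\gamma m}d\Big\rfloor,\qquad m'=m-t-s.$$
The method below uses at most $CN$ evaluations, so we can choose $N\asymp B$ within the budget. Then $\beta^{r+1}\asymp B^{-r-1/2}+(k/B)^{r+1}$. If $B$ is bounded or $\beta>1$, the output $0$ already satisfies the theorem. We therefore assume $h\ge1$, $m'\ge0$ and $\beta\le1$.

**A sparse grid with boundedly many components.** For $a\ge0$, let $I_a$ interpolate on each interval $[i2^{-a},(i+1)2^{-a})$ by a polynomial of degree less than $r$, at the points $i2^{-a}+i'2^{-a-r}$, $0\le i'<r$. These operators are uniformly bounded in the supremum norm, and
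$$\|\phi-I_a\phi\|_\infty\le C2^{-ra}\|\phi^{(r)}\|_\infty .$$
Set $I_{-h}=0$ and $I_J=\bigotimes_lI_{J_l}$. Smolyak's construction with step $h$ is
$$\mathcal S=\sum_{J\in(h\mathbb N_0)^d,\ |J|\le m'}\ \bigotimes_{l=1}^d(I_{J_l}-I_{J_l-h})=\sum_Jc_JI_J .$$
Since $m/h$ is bounded, the last sum has boundedly many terms, with bounded coefficients and $|J|\le m'$.

Applying the one-dimensional estimates variable by variable bounds the tensor difference of index $J$, applied to $F$, by $C2^{-r(|J|-dh)}$. The series over all $J\in(h\mathbb N_0)^d$ converges to $F$. Summing its tail gives

$$\|F-\mathcal SF\|_\infty\le C2^{-r(m'-dh)}\le C\beta^r.\tag{B.3}$$

**Repairing the grids.** The operator $I_J$ uses only values on the grid $\Gamma_J\subset[0,1)^d$ with mesh $2^{-J_l-r}$ in direction $l$. Keeping the first $J_l+r$ digits of each $\Phi(\xi_z)_l$ amounts to truncating $\xi_z$ to a shape $J^*$ with $|J^*|=|J|+s\le m-t$. By Eq. (3.1), the $N$ points $\Phi(\xi_z|_{J^*})$ visit every point of $\Gamma_J$ equally often.

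Evaluate $F$ at these $N$ points, counting repetitions as separate evaluations. Repair the resulting vector, and average the repaired values over the repetitions. By Lemma 3.1 and Theorem 4.1, this gives a function $\hat F_J$ on $\Gamma_J$ with
$$2^{-|J|}\sum_{\mathbf x\in\Gamma_J}|\hat F_J-F|(\mathbf x)\le C\beta^{r+1}.$$

On each dyadic cell $R$ of shape $J$, the function $|I_J(\hat F_J-F)|$ is at most $C\sum_{\mathbf x\in\Gamma_J\cap R}|\hat F_J-F|(\mathbf x)$. By Eq. (B.2), the function $\hat F=\sum_Jc_JI_J\hat F_J$ therefore satisfies
$$w\sum_{\mathbf x\in X}|\hat F-\mathcal SF|(\mathbf x)\le C\beta^{r+1}.$$
Together with Eq. (B.3) and $wk\le C\beta$, this yields

$$w\sum_{\mathbf x\in U}|\hat F-F|(\mathbf x)\le C\beta^{r+1}\qquad\text{for all }U\subseteq X\text{ with }\#U\le k.\tag{B.4}$$

This bound holds for every realization of $X$ and every corruption.

**Screening the Frolov values.** Let $y_{\mathbf x}$ be the values returned on $X$. Let $U$ consist of the $\min(k,\#X)$ nodes with the largest residuals $|y_{\mathbf x}-\hat F(\mathbf x)|$. Put $\tilde y=\hat F$ on $U$ and $\tilde y=y$ elsewhere, and output
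$$\hat\mu=w\sum_{\mathbf x\in X}\tilde y_{\mathbf x}.$$

Let $S\subseteq X$ contain all nodes with a wrong value, with $\#S=\#U$. The sets $S\setminus U$ and $U\setminus S$ have the same size, and the values on the latter are exact. By the choice of $U$,
$$\sum_{S\setminus U}|y-\hat F|\le\sum_{U\setminus S}|y-\hat F|=\sum_{U\setminus S}|F-\hat F|.$$
It follows that
$$\sum_X|\tilde y-F|\le2\sum_U|\hat F-F|+\sum_S|\hat F-F| .$$
By Eq. (B.4), $\hat\mu$ always lies within $C\beta^{r+1}$ of the uncorrupted Frolov estimate. Chebyshev's inequality and Eq. (B.1) complete the proof. $\square$
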